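\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\ell^{\mathrm s}}
\newcommand{\lw}{\ell^{\mathrm w}}

\title{A sharp stability threshold for Dirichlet-Neumann learning\\ with residual losses on polygonal interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural versions of the Dirichlet-Neumann algorithm rest on the expectation that a convergent outer iteration stays convergent when its subproblems are trained accurately. We test this for residual losses with $L^2$ boundary terms, on a convex polygon cut by a polygonal interface whose smallest angle $\omega$ occurs at an interior corner. Let $c_1,c_2$ be the coefficients on the Dirichlet and Neumann sides, and let the relaxation parameter $\rho$ make the exact iteration converge geometrically. If $\rho\,(1+(c_1/c_2)\cot^2(\omega/4))<2$, the losses control the $L^2$ error uniformly in the iteration count. If the opposite strict inequality holds, then for all data there are tanh networks, of unrestricted width, whose losses tend to zero as fast as one likes while the error grows exponentially. Pointwise and variational flux transmission have the same threshold. In the unstable range we find the sharp exponent $\gamma\in(0,1/2)$ in two further estimates: the error in terms of the loss for networks bounded in $H^1$, and the iteration-uniform boundary penalty error for smooth solutions and initial guesses. Examples show that $\gamma$ can be arbitrarily small, and that divergence is possible however fast the exact iteration contracts.
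\end{abstract}

\section{Introduction}

Diffusion through two materials in contact leads to an elliptic equation whose coefficient jumps across an interface. The Dirichlet-Neumann algorithm \cite{QV} solves a Dirichlet problem on one side, passes the flux to a Neumann problem on the other side, and relaxes the interface values with a parameter $\rho$. It converges geometrically when $\rho$ is below a threshold $\rho_{\max}$, and a high contrast can make it very fast \cite{NX}. Since its definition involves no mesh, the subproblems can be handed to neural networks.

The DeepDDM scheme of Li, Xiang and Xu \cite{LXX} uses physics-informed neural networks (PINNs) \cite{RPK} on both sides and exchanges the flux pointwise. Sun, Xu and Yi \cite{SXY,SXY2} observed that this flux is often inaccurate, and their Dirichlet-Neumann learning algorithm (DNLA) transmits it in variational form. The analysis in \cite{SXY} has two parts. Convergence of the exact iteration is taken from the classical theory. Each subproblem is then shown to incur an $H^1$ error $O(\beta^{-1})$ when its essential boundary condition is replaced by a penalty of weight $\beta$, provided that the exact iterate lies in $H^2$. Their experiments include a zigzag interface. With equal coefficients, the best results come from the variant DNLA (PINNs), which minimizes a residual in the Dirichlet step. This leaves open whether accurate subproblem solves give an accurate iteration when the interface has corners.

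We determine how far such a conclusion can go. The domain is a convex polygon, and the interface is a polygonal line whose smallest angle $\omega$ occurs at an interior corner (see Section~\ref{sec:problem}). Let $c_1,c_2$ be the coefficients on the Dirichlet and Neumann sides, and put
\[
\rho_2=\frac{2}{1+(c_1/c_2)\cot^2(\omega/4)}.
\]
For $\rho<\rho_{\max}$ and residual losses with $L^2$ boundary terms we prove the following.
\begin{enumerate}
\item[(i)] If $\rho<\rho_2$, the $L^2$ error is bounded by a decaying term plus a multiple of the square root of the largest loss (Theorem~\ref{thm:stable}).
\item[(ii)] If $\rho>\rho_2$, no schedule of training tolerances guarantees convergence. For all data, initial guesses and tolerances, there are tanh networks that meet the tolerances and diverge exponentially. The optimal growth factor is $2\rho/\rho_2-1$ (Theorem~\ref{thm:diverge}).
\item[(iii)] If $\rho>\rho_2$ and the networks stay bounded in $H^1$, the worst limiting error at loss $\mathcal L$ is $\mathcal L^{\gamma+o(1)}$ (Theorem~\ref{thm:bounded}). Here $\gamma\in(0,1/2)$ solves
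\begin{equation}\label{eq:gamma}
\frac{c_1}{c_2}\,\frac{\tan((\pi-\omega/2)\gamma)}{\tan(\omega\gamma/2)}=\frac2\rho-1 .
\end{equation}
\item[(iv)] If $\rho>\rho_2$, the exact iteration is affected too. For a smooth solution and a generic smooth initial guess, its iterates converge in $H^1$ while their fluxes grow exponentially in $L^2$. The penalty estimate $C\beta^{-s}$ for the Dirichlet step holds uniformly in the iteration count for $s<\gamma$ and fails for $s>\gamma$ (Theorem~\ref{thm:penalty}).
\end{enumerate}
Statements (i)--(iii) hold for both forms of flux transmission. The range $\rho_2<\rho<\rho_{\max}$ can be large. For one quadrant of a square with $c_1=c_2$ it is $1-1/\sqrt2<\rho<1/2$. For a wedge of $6^\circ$ with contrast $10^3$ and $\rho=1$, the exact iteration gains more than one digit per step, yet networks with arbitrarily small losses can diverge by a factor $1.45$ per step.

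The cause is a mismatch of norms. The outer iteration contracts in the trace space $H^{1/2}$, whereas training errors are small in $L^2$, and at a corner the iteration operator has different spectra in these two spaces. Statements (ii) and (iii) are worst-case results, with exact integrals and unrestricted width. They limit what can be deduced from the losses, and make no prediction about a particular optimizer. They do not contradict the one-step theorems of \cite{SXY}.

Section~\ref{sec:prelim} fixes the setting and discusses earlier work. Section~\ref{sec:method} proves the four theorems, Section~\ref{sec:examples} evaluates them on three interfaces, and Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elliptic Interface Problem with a Polygonal Interface}\label{sec:problem}

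Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and $\Gamma$ a simple polygonal line with finitely many sides. Either $\Gamma$ is closed and contained in $\Omega$, or it lies in $\Omega$ except for two endpoints, which are interior points of sides of $\partial\Omega$. It splits $\Omega$ into Lipschitz domains $\Omega_1,\Omega_2$, with outer normals $n_i$ and outer boundaries $D_i=\partial\Omega_i\cap\partial\Omega$.

The \emph{vertices} of $\Gamma$ are its corners and its endpoints. At a corner $\nu$, let $\omega_\nu\in(0,\pi)$ be the smaller angle between the two sides. At an endpoint, let $\omega_\nu\in(0,\pi]$ be twice the smaller angle between $\Gamma$ and $\partial\Omega$. Throughout the paper we assume that
\begin{equation}\label{eq:omega}
\omega:=\min_\nu\omega_\nu\quad\text{is attained at a corner.}
\end{equation}

Let $c_1,c_2>0$, $\kappa=c_1/c_2$, $L_i=-c_i\Delta+1$, and
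\[
b_i(w,v)=\int_{\Omega_i}(c_i\nabla w\cdot\nabla v+wv)\,dx,\qquad V_i=\{v\in H^1(\Omega_i):v|_{D_i}=0\}.
\]
Given $f\in L^2(\Omega)$ and $q\in L^2(\Gamma)$, the interface problem of \cite{SXY} asks for $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:weak}
b_1(u,v)+b_2(u,v)=(f,v)_\Omega-(q,v)_\Gamma\quad\text{for all }v\in H_0^1(\Omega).
\end{equation}
Thus $L_iu=f$ in $\Omega_i$ and $c_1\partial_{n_1}u+c_2\partial_{n_2}u=-q$ on $\Gamma$.

Let $X$ be the space of traces on $\Gamma$ of functions in $H_0^1(\Omega)$. It is $H^{1/2}_{00}(\Gamma)$, or $H^{1/2}(\Gamma)$ if $\Gamma$ is closed, and it embeds densely and compactly in $L^p(\Gamma)$ for $p<\infty$. For $g\in X$, let $E_ig\in V_i$ solve $L_iE_ig=0$ with trace $g$ on $\Gamma$. Define isomorphisms $S_i:X\to X'$ and two operators on $X$ by
\[
\langle S_ig,h\rangle=b_i(E_ig,E_ih),\qquad T=S_2^{-1}S_1,\qquad M=(1-\rho)I-\rho T ,
\]
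where always $0<\rho<2$. In terms of the interface error $e_k=u_\Gamma^{[k]}-u|_\Gamma$, the exact Dirichlet-Neumann algorithm reads
\begin{equation}\label{eq:exact}
u_1^{[k]}=u+E_1e_k,\qquad u_2^{[k]}=u-E_2Te_k,\qquad e_{k+1}=Me_k .
\end{equation}
The operator $T$ is self-adjoint and positive definite for the inner product $\langle S_2\cdot,\cdot\rangle$. Hence $M$ is a strict contraction in this norm exactly when
\[
\rho<\rho_{\max}:=\frac2{1+\Lambda},\qquad \Lambda:=\max\spec_X(T),
\]
and it has norm one when $\rho=\rho_{\max}$. Spaces are complexified whenever spectra are discussed. Constants $C,c>0$ may depend on the geometry, the coefficients, $\rho$ and the exponents in use. They never depend on the iteration count, the tolerances, the penalty or the networks.

We use three published facts, in which $U$ is a bounded Lipschitz domain.
\begin{enumerate}
\item[(F1)] If $v\in H^1(U)$, $\Delta v\in L^2(U)$ and $v|_{\partial U}\in H^1(\partial U)$, then $\partial_nv\in L^2(\partial U)$, with norm bounded by a multiple of the sum of these three norms (Ne\v cas; see \cite[Theorem 4.24]{McL}).
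\item[(F2)] $C^\infty(\overline U)$ is dense, for the graph norms, in $\{v\in H^1(U):\Delta v\in L^2(U)\}$ \cite[Lemma 1.5.3.9]{Gri} and in $\{v\in H^1(U):\Delta v\in L^2(U),\ \partial_nv\in L^2(\partial U)\}$ \cite{CD}.
\item[(F3)] Tanh networks with one hidden layer approximate any function in $C^2(\mathbb R^2)$, with its derivatives up to order two, uniformly on compact sets \cite[Theorem 4.1]{Pin}.
\end{enumerate}

\subsection{Training Losses}

A \emph{run} consists of an initial guess $u_\Gamma^{[0]}\in X$, functions $\hat u_1^{[k]},\hat u_2^{[k]}\in C^2(\overline\Omega)$ for $k\ge0$, and the interface values\footnote{One may also relax with $\hat u_1^{[k]}$ in place of $u_\Gamma^{[k]}$. This turns the mismatches $d_k=\hat u_1^{[k]}-u_\Gamma^{[k]}$ into $d_k-(1-\rho)d_{k-1}$. Since $|1-\rho|<1$, only constants change in what follows.}
\begin{equation}\label{eq:update}
u_\Gamma^{[k+1]}=\rho\,\hat u_2^{[k]}+(1-\rho)u_\Gamma^{[k]}\quad\text{on }\Gamma .
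\end{equation}
It is a \emph{network run} if every $\hat u_i^{[k]}$ is a tanh network with one hidden layer, whose width may depend on $k$. We write $\hat u^{[k]}$ for the function equal to $\hat u_i^{[k]}$ on $\Omega_i$, and keep the notation $e_k=u_\Gamma^{[k]}-u|_\Gamma$.

We allow boundary terms in $L^p$ with $2\le p<\infty$; the usual choice is $p=2$. Put
\[
\mathcal B_{k,p}=\|\hat u_1^{[k]}-u_\Gamma^{[k]}\|_{L^p(\Gamma)}+\|\hat u_1^{[k]}\|_{L^p(D_1)}+\|\hat u_2^{[k]}\|_{L^p(D_2)} .
\]
The \emph{strong} and \emph{weak residuals} of step $k$ are
\begin{align*}
\ls_{k,p}&=\mathcal B_{k,p}+\|\hat u_2^{[k]}\|_{L^p(D_1)}+\sum_{i=1}^2\|L_i\hat u_i^{[k]}-f\|_{L^2(\Omega_i)}
+\Big\|q+\sum_{i=1}^2c_i\partial_{n_i}\hat u_i^{[k]}\Big\|_{L^2(\Gamma)},\\
\lw_{k,p}&=\mathcal B_{k,p}+\|\mathcal R_k\|_{H^{-1}(\Omega)},
\end{align*}
where $\mathcal R_k(v)=b_1(\hat u_1^{[k]},v)+b_2(\hat u_2^{[k]},v)-(f,v)_\Omega+(q,v)_\Gamma$. Green's formula gives $\lw_{k,p}\le C\ls_{k,p}$.

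\begin{remark}\label{rem:losses}
Up to constants, the square root of the total DeepDDM loss lies between $\lw_{k,2}$ and $\ls_{k,2}$. In DNLA (PINNs), the Neumann step uses the compensated Ritz functional \cite[(3.3)]{SXY}, whose derivative along $H_0^1(\Omega)$ is exactly $\mathcal R_k$. That functional is affine along $H^1_0(\Omega_1)$, so it has no minimum unless $L_1\hat u_1^{[k]}=f$. We therefore measure the accuracy of this step by $\|\mathcal R_k\|_{H^{-1}(\Omega)}+\|\hat u_2^{[k]}\|_{L^2(\partial\Omega)}$. Adding the square root of the Dirichlet loss again gives a quantity between $\lw_{k,2}$ and $\ls_{k,2}$, up to constants. Our upper bounds use only $\lw$ and our counterexamples make $\ls$ small, so both apply to both methods.
\end{remark}

\subsection{Related Work}

For a single Dirichlet problem, it is known that an $L^2$ boundary loss does not control the $H^1$ error \cite{MZ2,BDPS}. The error of the boundary penalty method for a single problem goes back to \cite{Bab}; see \cite{MZ1} for the deep Ritz setting. The closest bound for an outer iteration that we know is due to Landajuela \cite{Lan}. It concerns a finite element Robin solver coupled to a PINN Neumann solver and, under a contraction hypothesis, gives a limiting error of the order of the square root of the loss. There the loss controls the trace error in $H^{1/2}$, which is no longer true when a PINN solves the Dirichlet subproblem. Chaudet-Dumas and Gander \cite{CG} showed that the exact algorithm can be ill-posed at a cross point of four subdomains. Here there are only two subdomains, and the exact algorithm is well posed.

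Our main tool is the classical theory of the double-layer operator on polygons. Its essential norm and spectrum in $L^p$ were studied in \cite{She,Mit}, and its smaller essential spectrum in the energy space in \cite{PP}. Chandler-Wilde and Spence \cite{CS} survey this subject and show that $L^2$ Galerkin methods for the associated integral equations can fail on rougher boundaries. Equation \eqref{eq:gamma} is the corner equation of a transmission problem with coefficients of opposite signs \cite{CSt,BCC}. Lemma~\ref{lem:kernel} and parts (c) and (d) of Proposition~\ref{prop:T} adapt these known facts to our boundary conditions. To our knowledge, the consequences (i)--(iv) for the outer iteration are new.

\section{Method}\label{sec:method}

We first extend the iteration operator from $X$ to $L^p(\Gamma)$ and locate its spectrum. The upper bounds then follow from the spectral radius, and the lower bounds from eigenfunctions that are singular at a corner.

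\subsection{Iteration Operator on $L^p(\Gamma)$}

Define
\[
m(z)=\frac{\sin((\pi-\omega)z)}{\sin(\pi z)},\qquad
\Theta(z)=\frac{1+m(z)}{1-m(z)}=\frac{\tan((\pi-\omega/2)z)}{\tan(\omega z/2)} .
\]
Since $x\cot x$ decreases on $(0,\pi)$, both functions increase strictly on $[0,1/2]$. On this interval $0<m<1$, and
\[
\Theta(0)=\frac{2\pi-\omega}{\omega},\qquad \Theta(1/2)=\cot^2\frac\omega4 .
\]
Let $G$ be the Dirichlet Green function of $-\Delta$ on $\Omega$. For $x\in\Gamma$, put
\[
Kg(x)=\int_\Gamma\partial_{n_1(y)}G(x,y)g(y)\,ds_y,\qquad
Pg(x)=-\int_{\partial\Omega}\partial_{n(y)}G(x,y)g(y)\,ds_y .
\]
Fix a corner of angle $\omega$, and let $r$ be the distance to it. Let $\chi(r)$ be a smooth cutoff with small support that equals one near $r=0$. Define $\phi_z=\chi(r)r^{-z}$ on one side at this corner, $\phi_z=\pm\chi(r)r^{-z}$ on the other, and $\phi_z=0$ elsewhere on $\Gamma$. The sign is plus if $\Omega_2$ occupies the angle $\omega$, and minus otherwise.

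\begin{lemma}\label{lem:kernel}
Let $2\le p<\infty$. On $L^p(\Gamma)$, the operator $2K$ is the sum of a compact operator and an operator of norm at most $m(1/p)$. The operator $P:L^p(\partial\Omega)\to L^p(\Gamma)$ is bounded. For complex $|z|<1/2$, the functions $2K\phi_z-m(z)\phi_z$ form a bounded subset of $X$.
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. Let $\mathbb D_p$ be the closed disc with diameter $[\kappa/\Theta(1/p),\,\kappa\Theta(1/p)]$. Equivalently, $\mathbb D_p=\{\lambda\in\mathbb C:|\kappa-\lambda|\le m(1/p)|\kappa+\lambda|\}$.

\begin{proposition}\label{prop:T}
Let $2\le p<\infty$.
\begin{enumerate}
\item[(a)] $E_i$ extends to a bounded injective map $L^2(\Gamma)\to L^2(\Omega_i)$. The operator $T$ extends to an isomorphism of $L^p(\Gamma)$ with spectrum in $\spec_X(T)\cup\mathbb D_p$.
\item[(b)] Let $w_i\in H^1(\Omega_i)$, $g_i=w_i|_\Gamma$ and $\mathcal R=b_1(w_1,\cdot)+b_2(w_2,\cdot)\in H^{-1}(\Omega)$. Then
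\[
\|g_2+Tg_1\|_{L^p(\Gamma)}+\sum_i\|w_i-E_ig_i\|_{L^2(\Omega_i)}\le C\Big(\|\mathcal R\|_{H^{-1}(\Omega)}+\sum_i\|w_i\|_{L^p(D_i)}\Big).
\]
\item[(c)] For $0<z<1/p$ there is a real $\psi_z\in L^p(\Gamma)\setminus\{0\}$ with $T\psi_z=\kappa\Theta(z)\psi_z$. If $\kappa\Theta(z)>\Lambda$, we can and do take $\psi_z\in\phi_z+X$.
\item[(d)] $\Lambda\ge\kappa\Theta(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1)} Given $w\in H^1(\Omega_i)$, let $\varphi\in H_0^1(\Omega_i)$ solve $L_i\varphi=w$. Then $\|w\|_{L^2}^2=b_i(w,\varphi)-c_i(w,\partial_n\varphi)_{\partial\Omega_i}$, so (F1) gives
\begin{equation}\label{eq:veryweak}
\|w\|_{L^2(\Omega_i)}\le C\big(\|w\|_{L^2(\partial\Omega_i)}+\|L_iw\|_{H^{-1}(\Omega_i)}\big).
\end{equation}
Hence $E_i$ extends to $L^2(\Gamma)$. For $\varphi\in C_c^\infty(\Omega)$ vanishing on $\Gamma$, we have $(E_ig,L_i\varphi)_{\Omega_i}=-c_i(g,\partial_{n_i}\varphi)_\Gamma$, first for $g\in X$ and then by density for $g\in L^2(\Gamma)$. Here $\partial_{n_i}\varphi$ can be any test function on an open side of $\Gamma$. Thus $E_i$ is injective.

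\textit{Step 2)} Let $N:H^{-1}(\Omega)\to X$ be the Dirichlet inverse of $-\Delta$ followed by the trace on $\Gamma$. For $w\in H^1(\Omega_i)$, put $J_iw=N(b_i(w,\cdot))$. If $w$ is smooth, then
\[
J_iw(x)=\int_{\Omega_i}\big(c_i\nabla_yG(x,y)\cdot\nabla w(y)+G(x,y)w(y)\big)\,dy .
\]
When $x$ is not a vertex, we remove a small half-disc around $x$ and integrate by parts. This gives
\begin{equation}\label{eq:green}
J_iw=c_i(\tfrac12I\pm K)(w|_\Gamma)-c_iP(1_{D_i}w)+N(1_{\Omega_i}w),
\end{equation}
with the plus sign for $i=1$. By Lemma~\ref{lem:kernel} and density, \eqref{eq:green} holds for all $w\in H^1(\Omega_i)$.

Let $Q:X'\to X$ be $N$ applied to functionals of the trace on $\Gamma$. It is the Riesz isomorphism for the quotient norm of $X$, and is therefore symmetric. The operators $A_i:=J_iE_i=QS_i$ are isomorphisms of $X$, and $T=A_2^{-1}A_1$. By \eqref{eq:green},
\[
A_i=c_i(\tfrac12I\pm K)+C_i,\qquad C_ig=N(1_{\Omega_i}E_ig).
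\]
By Step 1, $C_i$ maps $L^2(\Gamma)$ boundedly into $X$, so it is compact on $L^p(\Gamma)$. Thus $A_i$ extends to $L^p(\Gamma)$, and
\begin{equation}\label{eq:pencil}
A_1-\lambda A_2=\tfrac{c_2}{2}\big((\kappa-\lambda)I+(\kappa+\lambda)2K\big)+C_1-\lambda C_2 .
\end{equation}
By Lemma~\ref{lem:kernel}, $A_2$ is Fredholm of index zero on $L^p(\Gamma)$, and so is $A_1-\lambda A_2$ for $\lambda\notin\mathbb D_p$. Such an operator is invertible as soon as its range contains the dense subspace $X$. This is the case for $A_2$, and for $A_1-\lambda A_2$ if also $\lambda\notin\spec_X(T)$. Since $0\notin\spec_X(T)\cup\mathbb D_p$, part (a) follows.

\textit{Step 3)} Let $\eta$ be the bracket on the right of (b). Testing $\mathcal R$ with $H_0^1(\Omega_i)$ shows that $\|L_iw_i\|_{H^{-1}(\Omega_i)}\le\eta$. Apply \eqref{eq:veryweak} to $w_i-E_ig$, and let $g\in X$ tend to $g_i$ in $L^2(\Gamma)$. This yields $\|w_i-E_ig_i\|_{L^2(\Omega_i)}\le C\eta$. By \eqref{eq:green},
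\[
A_1g_1+A_2g_2=N\mathcal R+\sum_i\Big(c_iP(1_{D_i}w_i)-N\big(1_{\Omega_i}(w_i-E_ig_i)\big)\Big).
\]
The right side has $L^p(\Gamma)$ norm at most $C\eta$. Applying $A_2^{-1}$ proves (b).

\textit{Step 4)} For $\lambda=\kappa\Theta(z)$ we have $(\kappa-\lambda)+(\kappa+\lambda)m(z)=0$. Lemma~\ref{lem:kernel} and \eqref{eq:pencil} therefore give
\[
\zeta_z:=(T-\kappa\Theta(z))\phi_z\in X .
\]
This holds for $0<z<1/2$. It also holds for complex $z$ near zero, with a uniform bound in $X$.

Let $0<z<1/p$. If $\lambda>\Lambda$, invert $T-\lambda$ on $X$ and put $\psi_z=\phi_z-(T-\lambda)^{-1}\zeta_z$. This is nonzero because $\phi_z\notin X$. In general, take $p^*>1/z$. Then $\lambda\notin\mathbb D_{p^*}$, so $T-\lambda$ is Fredholm of index zero on $L^{p^*}(\Gamma)$. If it has a kernel, we are done. Otherwise we use its inverse on $L^{p^*}(\Gamma)$ in the same formula, and $\psi_z\ne0$ because $\phi_z\notin L^{p^*}(\Gamma)$. This proves (c).

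Finally, let $\xi>0$ be small and $z=\mathrm i\xi-\delta$ with $\delta\downarrow0$. Then $\phi_z\in X$. If $\kappa\Theta(\mathrm i\xi)\notin\spec_X(T)$, then $\phi_z=(T-\kappa\Theta(z))^{-1}\zeta_z$ stays bounded in $X$, which forces $\phi_{\mathrm i\xi}\in X$. This is false, since every dyadic interval contributes the same positive amount to the $H^{1/2}$ seminorm of $r^{-\mathrm i\xi}$. Letting $\xi\to0$ proves (d).
\end{proof}

\subsection{Error Estimates and Divergent Runs}

Define
\[
\mu(z)=\rho\,(1+\kappa\Theta(z))-1,\qquad \rho_p=\frac{2}{1+\kappa\Theta(1/p)} .
\]
Then $M\psi_z=-\mu(z)\psi_z$, and $\rho>\rho_p$ is equivalent to $\mu(1/p)>1$. The spectrum of $T$ on $L^p(\Gamma)$ lies in the closed disc with diameter $[0,\max\{\Lambda,\kappa\Theta(1/p)\}]$. So the spectral radius $r_p$ of $M$ on $L^p(\Gamma)$ satisfies
\begin{equation}\label{eq:radius}
r_p<1\ \text{ if }\rho<\min\{\rho_p,\rho_{\max}\},\qquad r_p\le\mu(1/p)\ \text{ if }\rho_p<\rho\le\rho_{\max}.
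\end{equation}

\begin{theorem}\label{thm:stable}
Let $2\le p<\infty$ and $\rho<\min\{\rho_p,\rho_{\max}\}$. There are $\theta<1$ and $C$ such that every run satisfies
\begin{equation}\label{eq:stable}
\|\hat u^{[k]}-u\|_{L^2(\Omega)}\le C\theta^k\|e_0\|_{L^p(\Gamma)}+C\sum_{j=0}^k\theta^{k-j}\lw_{j,p}\qquad(k\ge0).
\end{equation}
If instead $\rho_p<\rho\le\rho_{\max}$, then \eqref{eq:stable} holds for every $\theta>\mu(1/p)$, with $C$ depending on $\theta$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:T}(b) to $w_i=\hat u_i^{[k]}-u$, for which $\mathcal R=\mathcal R_k$. By \eqref{eq:update},
\[
e_{k+1}-Me_k=\rho(g_2+Tg_1)-\rho T(g_1-e_k),
\]
so $\|e_{k+1}-Me_k\|_{L^p(\Gamma)}\le C\lw_{k,p}$. The same proposition gives $\|\hat u^{[k]}-u\|_{L^2(\Omega)}\le C(\|e_k\|_{L^p(\Gamma)}+\lw_{k,p})$. For $\theta>r_p$ we have $\|M^k\|\le C\theta^k$ on $L^p(\Gamma)$. Summing the recursion and using \eqref{eq:radius} proves both claims.
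\end{proof}

For the converse we need networks that realize a prescribed interface error. The next lemma is proved in Appendix~\ref{app:networks}.

\begin{lemma}\label{lem:networks}
Let $2\le p<\infty$, $h\in L^p(\Gamma)$ and $\delta>0$. There are tanh networks $\hat u_1,\hat u_2$ with one hidden layer for which the terms of the strong residual, other than the mismatch $\|\hat u_1-u_\Gamma^{[k]}\|_{L^p(\Gamma)}$, add up to at most $\delta$, and for which $w_i=\hat u_i-u$ satisfy
\[
\|w_1-h\|_{L^p(\Gamma)}+\|w_2+Th\|_{L^p(\Gamma)}+\|w_1-E_1h\|_{L^2(\Omega_1)}\le\delta .
\]
If $h\in X$, we may also require $\|w_1-E_1h\|_{H^1(\Omega_1)}+\|w_2+E_2Th\|_{H^1(\Omega_2)}\le\delta$.
\end{lemma}

\begin{theorem}\label{thm:diverge}
Let $2\le p<\infty$, $\rho>\rho_p$ and $1<\mu_0<\mu(1/p)$. For all data $f,q$, every initial guess in $X$ and every sequence $\eps_k>0$, there is a network run with
\[
\ls_{k,p}\le\eps_k\ \text{ for all }k,\qquad \|\hat u^{[k]}-u\|_{L^2(\Omega)}\ge\mu_0^k\ \text{ for all large }k .
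\]
\end{theorem}

When $\rho\le\rho_{\max}$, Theorem~\ref{thm:stable} shows that $\mu(1/p)$ cannot be replaced by a larger number.

\begin{proof}
\textit{Step 1)} Choose $z\in(0,1/p)$ with $\mu:=\mu(z)>\mu_0$, and let $\psi=\psi_z$. For a real amplitude $a$, consider the target errors
\[
\bar e_k=M^ke_0+a(-\mu)^k\psi\qquad(k\ge1).
\]
They satisfy $\bar e_{k+1}=M\bar e_k$. By Proposition~\ref{prop:T}(a), $E_1\psi\ne0$. Projecting onto $E_1\psi$ gives
\[
\|E_1\bar e_k\|_{L^2(\Omega_1)}\ge\mu^k\,|a+y_k|\,\|E_1\psi\|_{L^2(\Omega_1)},
\]
with real numbers $y_k$ that do not depend on $a$. By the Borel--Cantelli lemma, almost every $a$ satisfies $|a+y_k|\ge k^{-2}$ for all large $k$. We fix such an $a$, as small as is needed below.

\textit{Step 2)} We build the run inductively. Given $e_k$, put
\[
h_k=\rho^{-1}T^{-1}\big((1-\rho)e_k-\bar e_{k+1}\big),
\]
and take $\hat u_1^{[k]},\hat u_2^{[k]}$ from Lemma~\ref{lem:networks} with $h=h_k$ and $\delta=\delta_k\le1$. By \eqref{eq:update}, $e_{k+1}-\bar e_{k+1}=\rho(w_2+Th_k)$ on $\Gamma$, which has $L^p$ norm at most $\rho\delta_k$. Moreover,
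\[
h_k-e_k=\rho^{-1}T^{-1}(Me_k-\bar e_{k+1}).
\]
The bracket equals $a\mu\psi$ for $k=0$ and $M(e_k-\bar e_k)$ for $k\ge1$. With $\delta_{-1}=|a|$, we obtain $\|h_k-e_k\|_{L^p(\Gamma)}\le C\delta_{k-1}$, and hence
\[
\ls_{k,p}\le C(\delta_{k-1}+\delta_k).
\]
This is at most $\eps_k$ for all $k$ if $|a|\le\eps_0/(2C)$ and $\delta_k\le\min\{\eps_k,\eps_{k+1}\}/(2C)$.

\textit{Step 3)} The differences $h_k-\bar e_k$ are bounded in $L^p(\Gamma)$. Therefore, for large $k$,
\[
\|\hat u_1^{[k]}-u\|_{L^2(\Omega_1)}\ge\|E_1\bar e_k\|_{L^2(\Omega_1)}-C\ge c\,\mu^kk^{-2}-C\ge\mu_0^k . \qedhere
\]
\end{proof}

\begin{remark}
Each single step is stable in $L^p(\Gamma)$ by Proposition~\ref{prop:T}(b), and in the divergent run the flux condition holds to arbitrary accuracy. The failure comes from repeated amplification of the boundary mismatch in the Dirichlet step. It can be detected. Indeed, $I+T$ is invertible on $L^p(\Gamma)$, so every run satisfies $\|e_k\|_{L^p(\Gamma)}\le C(\|e_{k+1}-e_k\|_{L^p(\Gamma)}+\lw_{k,p})$. A stopping test based on consecutive interface values thus remains reliable, although it may never be met.
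\end{remark}

\subsection{Networks with Bounded Energy}

From now on let $\rho_2<\rho\le\rho_{\max}$. Proposition~\ref{prop:T}(d) gives $\mu(0)\le1<\mu(1/2)$. So there is a unique $\gamma\in[0,1/2)$ with $\mu(\gamma)=1$, which is equation \eqref{eq:gamma}, and $\gamma>0$ if $\rho<\rho_{\max}$. The condition $\rho<\rho_p$ now reads $1/p<\gamma$. For $\rho<\rho_{\max}$, boundary terms in $L^p$ therefore restore stability if $p>1/\gamma$, and do not if $p<1/\gamma$.

We need two elementary estimates. For $0<s<1/p\le1/2$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|v\|_{L^p}\le\|v\|_{L^2}^{2s}\|v\|_{L^{p^*}}^{1-2s},\qquad\text{where }\frac1p=s+\frac{1-2s}{p^*}\text{ and }p^*<\infty .
\end{equation}
Next, for $0<z<1/2$, let $\phi_{z,j}$ be defined like $\phi_z$, with $\chi(2^jr)-\chi(2^{j+1}r)$ in place of $\chi(r)$. Then $\phi_z=\sum_{j\ge0}\phi_{z,j}$ in $L^2(\Gamma)$, and scaling shows that
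\begin{equation}\label{eq:dyadic}
\|\phi_{z,j}\|_X\le C2^{jz},\qquad\|\phi_{z,j}\|_{L^t(\Gamma)}\le C2^{j(z-1/t)}\quad(1\le t<\infty).
\end{equation}

\begin{theorem}\label{thm:bounded}
Let $\rho_2<\rho<\rho_{\max}$. Let $\mathcal E(\eps)$ be the supremum of $\limsup_{k}\|\hat u^{[k]}-u\|_{L^2(\Omega)}$ over all network runs that start from $u_\Gamma^{[0]}=u|_\Gamma$ and satisfy
\[
\ls_{k,2}\le\eps,\qquad\|\hat u_i^{[k]}-u\|_{H^1(\Omega_i)}\le1\qquad(k\ge0,\ i=1,2).
\]
Then, for every $s\in(0,\gamma)$ and all $0<\eps\le1$,
\[
c\,\eps^{2\gamma}\le\mathcal E(\eps)\le C_s\,\eps^{2s}.
\]
The same bounds hold with $\lw_{k,2}$ in place of $\ls_{k,2}$.
\end{theorem}

\begin{proof}
\textit{Step 1)} For the upper bound, choose $p$ with $s<1/p<\gamma$. The traces of $\hat u_i^{[k]}-u$ are bounded in $L^{p^*}(\partial\Omega_i)$. By \eqref{eq:update} and $|1-\rho|<1$, the $e_k$ are bounded in $L^{p^*}(\Gamma)$. Thus $\mathcal B_{k,p^*}\le C$. Since $\lw_{k,2}\le C\eps$, inequality \eqref{eq:holder} gives $\lw_{k,p}\le C\eps^{2s}$, and Theorem~\ref{thm:stable} applies.

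\textit{Step 2)} For the lower bound, note that $\kappa\Theta(\gamma)=2/\rho-1>\Lambda$. So $\psi=\psi_\gamma$ lies in $\phi_\gamma+X$ and satisfies $M\psi=-\psi$. Let $n\ge0$ be the least integer with $2^{-n/2}\le\eps$, and put
\[
g=2^{-n\gamma}\Big(\psi-\sum_{j\ge n}\phi_{\gamma,j}\Big)\in X .
\]
By \eqref{eq:dyadic},
\begin{equation}\label{eq:g}
\|g\|_X\le C,\qquad\|g-2^{-n\gamma}\psi\|_{L^2(\Gamma)}\le C\eps,\qquad\|(I+M)g\|_{L^2(\Gamma)}\le C\eps .
\end{equation}
For a small $a>0$, define
\[
\bar e_k=a\big((-1)^kg-M^kg\big),\qquad h_k=\rho^{-1}T^{-1}\big((1-\rho)\bar e_k-\bar e_{k+1}\big).
\]
Then $\bar e_0=0$ and $\|h_k\|_X\le Ca$. Also $h_k-\bar e_k=a(-1)^k\rho^{-1}T^{-1}(I+M)g$, which has $L^2(\Gamma)$ norm at most $Ca\eps$.

\textit{Step 3)} At step $k$, take the networks of Lemma~\ref{lem:networks} with $p=2$, $h=h_k\in X$ and $\delta=a\eps$. Then
\[
e_{k+1}-\bar e_{k+1}=(1-\rho)(e_k-\bar e_k)+\rho(w_2+Th_k),
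\]
so $\|e_k-\bar e_k\|_{L^2(\Gamma)}\le Ca\eps$ for all $k$. Hence both residuals are at most $Ca\eps$, and the $H^1$ errors are at most $Ca$. We fix $a$, independently of $\eps$, so that the run is admissible. Since $M^kg\to0$ in $X$, \eqref{eq:g} yields
\[
\liminf_{k\to\infty}\|\hat u_1^{[k]}-u\|_{L^2(\Omega_1)}\ge a2^{-n\gamma}\|E_1\psi\|_{L^2(\Omega_1)}-Ca\eps .
\]
As $2\gamma<1$, this is at least $c\,\eps^{2\gamma}$ for small $\eps$. The remaining $\eps\le1$ follow because $\mathcal E$ is nondecreasing.
\end{proof}

\subsection{Boundary Penalty Along the Exact Iteration}

This subsection involves no networks. Let $u_1^{[k]}$ be the exact iterates \eqref{eq:exact}. For $\beta\ge1$, let $u_{1,\beta}^{[k]}$ minimize
\[
\tfrac12b_1(v,v)-(f,v)_{\Omega_1}+\tfrac\beta2\big(\|v\|_{L^2(D_1)}^2+\|v-u_\Gamma^{[k]}\|_{L^2(\Gamma)}^2\big)
\]
over $H^1(\Omega_1)$. Their difference is the quantity estimated in \cite[Theorem 3.1]{SXY}. Put
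\[
\Pi(\beta)=\sup_{k\ge0}\|u_{1,\beta}^{[k]}-u_1^{[k]}\|_{H^1(\Omega_1)} ,
\]
and let $\mathcal S$ be the Fr\'echet space of functions in $C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$. Constants may now also depend on $u$ and $e_0$.

\begin{theorem}\label{thm:penalty}
Let $\rho_2<\rho\le\rho_{\max}$, $u|_{\Omega_1}\in H^2(\Omega_1)$, and $e_0=\varphi|_\Gamma$ with $\varphi\in\mathcal S$.
\begin{enumerate}
\item[(a)] If $\rho<\rho_{\max}$, then $\Pi(\beta)\le C_s\beta^{-s}$ for every $s\in(0,\gamma)$.
\item[(b)] For all $\varphi$ in a dense $G_\delta$ subset of $\mathcal S$,
\[
\lim_{k\to\infty}\|\partial_{n_1}u_1^{[k]}\|_{L^2(\Gamma)}^{1/k}=\mu(1/2)>1,\qquad
\limsup_{\beta\to\infty}\beta^s\,\Pi(\beta)=\infty\ \text{ for every }s>\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1)} The operators $S_i$ and $S_iM$ are symmetric, and $S_ie_0\in L^2(\Gamma)$ by (F1). Hence
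\begin{equation}\label{eq:duality}
\langle S_ie_k,g\rangle=(S_ie_0,M^kg)_\Gamma\qquad(g\in X,\ i=1,2).
\end{equation}
So $S_ie_k\in L^2(\Gamma)$, and \eqref{eq:duality} extends to $g\in L^2(\Gamma)$. The flux of $u_1^{[k]}$ on $\Gamma$ is $\sigma_k=c_1\partial_{n_1}u+S_1e_k$. The difference $d=u_{1,\beta}^{[k]}-u_1^{[k]}$ satisfies $L_1d=0$ and
\begin{equation}\label{eq:d}
b_1(d,v)+\beta(d,v)_{\partial\Omega_1}=-(c_1\partial_{n_1}u,v)_{\partial\Omega_1}-b_1(E_1e_k,v)\qquad(v\in H^1(\Omega_1)).
\end{equation}
The $e_k$ are bounded in $X$. Therefore the $\sigma_k$ are bounded in $X'$, and $\Pi(\beta)\le C$.

\textit{Step 2)} To prove (a), choose $p$ with $s<1/p<\gamma$. Define $g\in X$ by $\langle S_2g,h\rangle=-b_1(d,E_1h)$ for all $h\in X$. The pair $(w_1,w_2)=(d,E_2g)$ has $\mathcal R=0$, so Proposition~\ref{prop:T}(b) gives $\|g\|_{L^p(\Gamma)}\le C\|d\|_{L^p(\partial\Omega_1)}$. By \eqref{eq:radius}, the powers of $M$ are bounded on $L^p(\Gamma)$. Thus \eqref{eq:duality} yields
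\[
|b_1(E_1e_k,d)|=|(S_2e_0,M^kg)_\Gamma|\le C\|d\|_{L^p(\partial\Omega_1)} .
\]
Put $Y^2=b_1(d,d)+\beta\|d\|^2_{L^2(\partial\Omega_1)}$. Taking $v=d$ in \eqref{eq:d} and using \eqref{eq:holder}, we obtain
\[
Y^2\le C\|d\|_{L^2(\partial\Omega_1)}^{2s}\|d\|_{H^1(\Omega_1)}^{1-2s}\le C\beta^{-s}Y ,
\]
which proves (a).

\textit{Step 3)} Let $\gamma<z<1/2$. Then $\kappa\Theta(z)>\Lambda$, so $\psi_z\in\phi_z+X$. Let $H_0^1(\Gamma)$ denote the $H^1$ functions of arc length that vanish at the endpoints, if any. By (F1), $F_z(e)=(S_1e,\psi_z)_\Gamma$ is a continuous functional on $H_0^1(\Gamma)$.

This functional is nonzero. Indeed, let $\tau$ be a test function on an open side of $\Gamma$. Then $Q\tau=\int_\Gamma G(\cdot,y)\tau(y)\,ds_y$ lies in $H_0^1(\Gamma)$. By symmetry, $(S_1Q\tau,g)_\Gamma=(\tau,A_1g)_\Gamma$ for $g\in X$, and hence for $g\in L^2(\Gamma)$. So $F_z(Q\tau)=(\tau,A_1\psi_z)_\Gamma$, and $A_1\psi_z\ne0$ because $A_1$ is invertible on $L^2(\Gamma)$.

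The elements of $H_0^1(\Gamma)$ that are smooth on each side and constant near each vertex are dense in $H_0^1(\Gamma)$, and they are traces of functions in $\mathcal S$. Thus $\varphi\mapsto F_z(\varphi|_\Gamma)$ is a nonzero continuous functional on $\mathcal S$. By Baire's theorem, the $\varphi$ with $F_z(\varphi|_\Gamma)\ne0$ for all rational $z\in(\gamma,1/2)$ form a dense $G_\delta$ set. Fix such a $\varphi$. By \eqref{eq:duality},
\begin{equation}\label{eq:growth}
(\sigma_k,\psi_z)_\Gamma=(c_1\partial_{n_1}u,\psi_z)_\Gamma+(-\mu(z))^kF_z(e_0).
\end{equation}
Letting $z\uparrow1/2$ through the rationals gives $\liminf_k\|\sigma_k\|_{L^2(\Gamma)}^{1/k}\ge\mu(1/2)$. The matching upper bound follows from \eqref{eq:duality} and \eqref{eq:radius}.

\textit{Step 4)} Suppose that $\limsup_\beta\beta^s\Pi(\beta)<\infty$ for some $s>\gamma$. By Step 1, $\Pi(\beta)\le C\beta^{-s}$ for all $\beta\ge1$. Choose a rational $z\in(\gamma,1/2)$ and $t>1$ with $z+1-1/t<s$. Taking $v=E_1g$ in \eqref{eq:d} and using the trace embedding, we find
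\[
|(\sigma_k,g)_\Gamma|\le C\,\Pi(\beta)\big(\|g\|_X+\beta\|g\|_{L^t(\Gamma)}\big)\qquad(g\in X).
\]
With $g=\phi_{z,j}$ and $\beta=2^j$, \eqref{eq:dyadic} bounds the right side by $C2^{j(z+1-1/t-s)}$. Summing over $j$ shows that $(\sigma_k,\phi_z)_\Gamma$ is bounded in $k$. So is $(\sigma_k,\psi_z-\phi_z)_\Gamma$, because $\psi_z-\phi_z\in X$. This contradicts \eqref{eq:growth}, since $\mu(z)>1$.
\end{proof}

\begin{remark}
For each fixed $k$, Step 2 with $p=2$ bounds the penalty error by a $k$-dependent multiple of $\beta^{-1/2}$. The drop of the exponent below $1/2$ is therefore produced by the outer iteration.
\end{remark}

\section{Examples}\label{sec:examples}

It remains to exhibit interfaces with $\rho_2<\rho_{\max}$. We use a reflection argument of the kind that is standard for sign-changing transmission problems \cite{BCC}.

\begin{proposition}\label{prop:kite}
Let $n\ge4$ be even, and let $\Omega$ be a regular $n$-gon contained in the unit square. Let $\Gamma$ consist of the segments from the center to the midpoints of two adjacent sides, and let $\Omega_2$ be the smaller subdomain. Then $\omega=2\pi/n$ and
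\[
(n-1)\kappa\le\Lambda\le(n-1)\kappa\Big(1+\frac1{2\pi^2c_1}\Big).
\]
If $c_1=c_2$, then $\Lambda=n-1$.
\end{proposition}

\begin{proof}
Both endpoints have $\omega_\nu=\pi$, so \eqref{eq:omega} holds. The lower bound is Proposition~\ref{prop:T}(d). The reflections in the two sides of $\Gamma$ generate a group of $n$ symmetries of $\Omega$, with fundamental domain $\Omega_2$. Extend $v=E_2g$ to an invariant function in $H_0^1(\Omega)$. Since $E_1g$ minimizes $b_1$ for its trace,
\[
\langle S_1g,g\rangle\le(n-1)\big(c_1\|\nabla v\|^2_{L^2(\Omega_2)}+\|v\|^2_{L^2(\Omega_2)}\big).
\]
For $c_1=c_2$, the bracket equals $\langle S_2g,g\rangle$. In general, the Friedrichs inequality on the unit square, applied to the extension, gives $2\pi^2\|v\|^2_{L^2(\Omega_2)}\le\|\nabla v\|^2_{L^2(\Omega_2)}\le c_2^{-1}\langle S_2g,g\rangle$.
\end{proof}

\subsection{Right-Angled Interface with Equal Coefficients}

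Take $n=4$ and $c_1=c_2$, so that $\Omega_2$ is one quadrant of a square. Then $m(z)=1/(2\cos(\pi z/2))$, and
\[
\rho_{\max}=\frac12,\qquad\rho_2=1-\frac1{\sqrt2}\approx0.293,\qquad\gamma=\frac2\pi\arccos\frac1{2(1-\rho)} .
\]
As $\rho$ ranges over $(\rho_2,\rho_{\max})$, the exponent $\gamma$ takes every value in $(0,1/2)$. No positive exponent is therefore valid for all convergent relaxation parameters in Theorem~\ref{thm:bounded} or Theorem~\ref{thm:penalty}, even for a constant coefficient and a smooth solution. At the common choice $\rho=1/2$ we have $\gamma=0$, and $\Pi(\beta)$ generically has no algebraic rate at all.

\subsection{Thin Wedge with High-Contrast Coefficients}

Take $c_1=1$ and $\rho=1$. The exact iteration contracts by the factor $\Lambda$, while the growth factor in Theorem~\ref{thm:diverge} for $p=2$ is $\mu(1/2)=c_2^{-1}\cot^2(\pi/(2n))$. For $c_2=10^3$ and $n=60$,
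\[
\Lambda<0.062,\qquad\mu(1/2)>1.45 .
\]
For $c_2=n^{3/2}$ and $n\to\infty$, we get $\Lambda\to0$ and $\mu(1/2)\to\infty$. The contraction factor of the exact iteration, however small, thus gives no bound on the growth of training errors.

\subsection{Zigzag Interface}

Let $\Omega=(0,1)^2$ and let $\Gamma$ be a zigzag graph $x=Z(y)$ with $|Z'|=1$ and $|Z-1/2|\le1/20$, as in \cite[Section 4.2]{SXY}. Every vertex has $\omega_\nu=\pi/2$. Two sets of parameters are tested there, and they fall on opposite sides of the threshold.

For $(c_1,c_2,\rho)=(1,10^3,1)$ we have $\rho_2>1$. To bound $\Lambda$, assume by symmetry that $\Omega_1=\{x<Z(y)\}$. The map $F(x,y)=(1-ax,y)$, with $a=(1-Z)/Z$, sends $\Omega_1$ onto $\Omega_2$ and fixes $\Gamma$. It satisfies
\[
\frac{|DF|^2}{|\det DF|}\le a+\frac1a+\frac1{Z(1-Z)}<6.1,\qquad\frac1{|\det DF|}<1.3 .
\]
Compare $E_1g$ with $(E_2g)\circ F$, and use $\|v\|_{L^2}\le\|\nabla v\|_{L^2}$ on $V_2$. This gives $\Lambda<0.008$, so $\rho_{\max}>1$ and Theorem~\ref{thm:stable} gives stability.

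For $(c_1,c_2,\rho)=(1,1,1/2)$ we have $\rho>\rho_2=1-1/\sqrt2$. Theorem~\ref{thm:diverge} then gives divergent runs with any growth factor below $1+\sqrt2$. The experiments in \cite{SXY} report that DeepDDM fails for these parameters and that DNLA (PINNs) does not. By Remark~\ref{rem:losses}, this difference cannot be derived from the smallness of the residuals alone.

\section{Conclusion}\label{sec:conclusion}

On a polygonal interface satisfying \eqref{eq:omega}, convergence of the exact Dirichlet-Neumann iteration and small residuals do not together imply convergence of the learned iteration. The additional condition is $\rho<\rho_2$. It is sharp apart from the case of equality, and it is the same for pointwise and variational flux transmission. For $\rho_2<\rho<\rho_{\max}$, the exponent $\gamma$ limits both the accuracy of networks with bounded energy and the iteration-uniform form of the penalty estimate of \cite{SXY}. Stability is recovered by lowering $\rho$ below $\rho_2$, or by using boundary terms in $L^p$ with $p>1/\gamma$.

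We have not treated the borderline cases $\rho=\rho_p$ and $s=\gamma$, sampled losses, or three-dimensional interfaces. It is also open whether gradient training of a fixed architecture excites the unstable corner modes.

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\textit{Step 1)} For $0<\alpha\le\pi$, let
\[
W_\alpha(r,t)=\frac1\pi\,\frac{r\sin\alpha}{r^2+t^2-2rt\cos\alpha}\qquad(r,t>0).
\]
This is the Poisson kernel of the upper half-plane at the point $re^{\mathrm i\alpha}$. Its Mellin transform is
\begin{equation}\label{eq:mellin}
\int_0^\infty W_\alpha(r,t)\,t^{-z}\,dt=\frac{\sin((\pi-\alpha)z)}{\sin(\pi z)}\,r^{-z}\qquad(|\operatorname{Re}z|<1).
\end{equation}
The kernel is nonnegative and homogeneous of degree $-1$. By Minkowski's inequality, it defines an operator on $L^p(0,\infty)$ whose norm is at most the factor in \eqref{eq:mellin} at $z=1/p$. For $\alpha\ge\omega$ and $p\ge2$, this factor is at most $m(1/p)$.

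\textit{Step 2)} Let $\Phi(x)=-(2\pi)^{-1}\log|x|$. The function $G(x,y)-\Phi(x-y)$ is smooth in $\Omega\times\Omega$. Near an endpoint, let $x^*$ be the mirror image of $x$ in the adjacent side of $\partial\Omega$. By Schwarz reflection, $G(x,y)-\Phi(x-y)+\Phi(x^*-y)$ is smooth there. For the same reason, $\nabla_yG$ is bounded on $\Gamma\times\Gamma$ away from the diagonal.

The derivative $\partial_{n_1(y)}\Phi(x-y)$ vanishes when $x$ and $y$ lie on the same side of $\Gamma$. If they lie on the two different sides at a corner $\nu$, at distances $r$ and $t$ from it, then
\[
2\,\partial_{n_1(y)}\Phi(x-y)=\pm W_{\omega_\nu}(r,t),
\]
with the plus sign when $\Omega_2$ occupies the angle $\omega_\nu$. At an endpoint, the last side and its mirror image enclose the angle $\omega_\nu$, so the image term contributes $\pm W_{\omega_\nu}(r,t)$ to the kernel of $2K$.

Restrict these kernels to small disjoint arcs around the vertices. By Step 1, the resulting block diagonal operator has norm at most $m(1/p)$. The rest of $2K$ has a bounded kernel and is therefore compact on $L^p(\Gamma)$.

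By convexity and the maximum principle, the kernel of $P$ is nonnegative and at most the Poisson kernel of the supporting half-plane at $y$. On $\Gamma\times\partial\Omega$ this majorant is bounded except near the endpoints, where it has the form $W_\alpha$. So $P$ is bounded.

\textit{Step 3)} Consider $2K\phi_z-m(z)\phi_z$ near the chosen corner, where $\chi=1$. The regular part of $G$ contributes the restriction of a smooth function. By \eqref{eq:mellin} and the choice of sign in $\phi_z$, what remains on each side is, up to sign,
\[
\int_0^\infty W_\omega(r,t)(1-\chi(t))\,t^{-z}\,dt .
\]
This is smooth for small $r\ge0$ and vanishes at $r=0$. Away from the corner, $K\phi_z$ is continuous and smooth on each side by Step 2, and it vanishes at the endpoints because $G$ does. Hence $2K\phi_z-m(z)\phi_z$ is Lipschitz on $\Gamma$ and vanishes at the endpoints, with bounds uniform in $|z|<1/2$. Such functions form a bounded subset of $X$. \qed

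\section{Proof of Lemma~\ref{lem:networks}}\label{app:networks}

Since $X$ is dense in $L^p(\Gamma)$, where $T$ and $E_1$ are continuous, it suffices to treat $h\in X$. The functions $v_1=u+E_1h\in V_1$ and $v_2=u-E_2Th\in V_2$ satisfy
\begin{equation}\label{eq:pair}
b_1(v_1,v)+b_2(v_2,v)=(f,v)_\Omega-(q,v)_\Gamma\qquad(v\in H_0^1(\Omega)).
\end{equation}
In particular $L_iv_i=f$. Let $\eta>0$.

\textit{Step 1)} By (F2) and (F3), there is a network $\hat u_1$ with $\|\hat u_1-v_1\|_{H^1(\Omega_1)}+\|L_1\hat u_1-f\|_{L^2(\Omega_1)}\le\eta$. Put $\sigma=-q-c_1\partial_{n_1}\hat u_1\in L^2(\Gamma)$, and let $\tilde v\in V_2$ solve
\[
b_2(\tilde v,v)=(f,v)_{\Omega_2}+(\sigma,v)_\Gamma\qquad(v\in V_2).
\]
For $v\in H_0^1(\Omega)$, Green's formula and \eqref{eq:pair} give
\[
b_2(\tilde v-v_2,v)=(L_1\hat u_1-f,v)_{\Omega_1}-b_1(\hat u_1-v_1,v).
\]
Functions in $V_2$ extend boundedly to $H_0^1(\Omega)$, so $\|\tilde v-v_2\|_{H^1(\Omega_2)}\le C\eta$.

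\textit{Step 2)} The functional $v\mapsto b_2(\tilde v,v)-(f,v)_{\Omega_2}-(\sigma,v)_\Gamma$ on $H^1(\Omega_2)$ vanishes on $V_2$. This space is the common kernel of the functionals $(\tau,\cdot)_{D_2}$ with $\tau\in L^2(D_2)$. Hence our functional is a norm limit of such functionals. For a suitable $\tau$, the solution $v'$ of
\[
L_2v'=f\ \text{ in }\Omega_2,\qquad c_2\partial_{n_2}v'=\sigma\ \text{ on }\Gamma,\qquad c_2\partial_{n_2}v'=\tau\ \text{ on }D_2
\]
therefore satisfies $\|v'-\tilde v\|_{H^1(\Omega_2)}\le\eta$. By the second part of (F2), there is $\varphi\in C^\infty(\mathbb R^2)$ with
\[
\|\varphi-v'\|_{H^1(\Omega_2)}+\|L_2\varphi-f\|_{L^2(\Omega_2)}+\|c_2\partial_{n_2}\varphi-\sigma\|_{L^2(\Gamma)}\le\eta .
\]
Multiply $\varphi$ by a cutoff that equals one near $\overline{\Omega_2}$ and is supported in a thin neighborhood of it. This changes nothing on $\overline{\Omega_2}$ and makes $\|\varphi\|_{L^p(D_1)}\le\eta$. Finally, (F3) provides a network $\hat u_2$ within $\eta$ of $\varphi$ in $C^2(\overline\Omega)$.

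Now $\|\hat u_i-v_i\|_{H^1(\Omega_i)}\le C\eta$ for $i=1,2$, and the trace maps $H^1(\Omega_i)$ boundedly into $L^p(\partial\Omega_i)$. Every quantity in the lemma is thus at most $C\eta$, and we take $\eta=\delta/C$. \qed

\end{document}
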